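# The Price of Fixed-Size Buckets: Tight Bounds for Similarity Search with Sketched Hash Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

The SLASH system of Meisburger and Shrivastava replaces each bucket of a locality sensitive hashing (LSH) index by a fixed-size sketch. Where classical LSH uses $n^{\rho}$ tables, their analysis uses $n^{\rho/(1-\rho)}$, which is sub-linear only for $\rho<1/2$. We ask whether better hash functions or better sketches can avoid this loss.

We prove that they cannot for Jaccard search at small constant thresholds. The optimal probe exponent tends to $\min\{1,\rho/(1-\rho)\}$, even with any fixed polynomial amount of replication. The bound covers all data-independent hashing schemes and a broad class of sketches, including mergeable sketches that inspect the full vectors.

For Hamming search with approximation $c$, we show that the SLASH exponent $1/(c-1)$ is optimal exactly when $c\ge3$. For $c<3$ we give a better algorithm, with exponent $1-2\left(\frac{c-1}{c+1}\right)^2$, and show that the optimum is $1-\Theta((c-1)^2)$. The same results hold in Euclidean space with $c^2$ in place of $c$. In both spaces, fixed-size buckets cost a polynomial factor at every approximation.

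## 1 Introduction

The LSH algorithm [10] bounds the *total* size of the buckets that a query visits. It does not bound the size of any single bucket. Uneven buckets are awkward for parallel and distributed systems, so implementations often cap them. Gionis, Indyk and Motwani [9] drop points that arrive at a full bucket, and FLASH [19] keeps a reservoir sample. SLASH [14] keeps a Topkapi sketch [13], so that a query becomes one batch of fixed-size reads followed by a merge.

**Known Guarantees for Fixed-Size Buckets:** Suppose near pairs collide with probability at least $p_1$ and far pairs with probability at most $p_2$. Write
$$\rho=\frac{\log(1/p_1)}{\log(1/p_2)},\qquad \sigma=\frac{\rho}{1-\rho}=\frac{\log(1/p_1)}{\log(p_1/p_2)}.$$
The main theorem of [14] uses $n^\sigma$ tables and assumes $\rho<1/2$, which it calls a strong LSH instance. The same exponent appears in the $n^{1/2+\sigma}$ query time of FLINNG [8], and in a recent simulation of LSH by search graphs [7]. We know of no earlier work that asks whether it is necessary.

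**Why a Cap Can Hurt:** Classical LSH makes a typical bucket of the query nearly empty. However, the bucket that matters is the one where the query meets its neighbor. If many far points surround that neighbor, they tend to follow it into this bucket. The question is whether some other way of routing or retaining points prevents this.

**Existing Lower Bounds Do Not See the Cap:** The lower bounds for hashing and filtering [15, 17, 6, 3, 2] hold in models that contain classical LSH, so they cannot exceed $\rho$. Beame and Rashtchian [4] prove load bounds for one-round similarity joins, where the task is to find close pairs and there is no eviction rule.

**Our Focus and Contributions:** We study indexes in which a point is sent to $U$ buckets, a query probes $Q$ buckets, and a bucket keeps $B$ items.

**1. Lower Bounds:** At small Jaccard thresholds, $Q$ must be about $(n/B)^{\min\{1,\sigma\}}$ for any fixed polynomial $U$. Both the exponent of [14] and its strong LSH condition are therefore tight. For categorical records at *any* thresholds, the optimal product $UQ$ is about $(n/B)^{\min\{1,2\sigma\}}$.

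The key step shows that the points a bucket can retain have very small noise stability, whatever the bucket knows about their geometry. We combine this with global hypercontractivity [11, 12], and with the log-convexity argument of O'Donnell, Wu and Zhou [17].

**2. A Sharp Threshold in Hamming and Euclidean Space:** Here $\sigma$ is the optimal exponent exactly when $\rho\le1/3$. For larger $\rho$ we improve on it, and obtain sub-linear queries for every $c>1$ with one item per bucket. In that range our upper and lower bounds do not coincide, but they determine the saving over a linear scan up to a constant factor in the exponent.

## 2 Background

### 2.1 Near-Neighbor Problems and LSH

A near-neighbor problem declares some pairs *near* and some *far*. Given a query that has a near point in the dataset, we must return a point that is not far. A hash family is $(p_1,p_2)$-sensitive if it has the collision probabilities above. We use three settings.

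- **Sets.** Near means Jaccard similarity at least $p_1$, and far means at most $p_2$. MinHash is $(p_1,p_2)$-sensitive.
- **Records.** Points lie in $[M]^d$. Near means agreement in at least $p_1d$ fields, and far means at most $p_2d$. Sampling a field is $(p_1,p_2)$-sensitive.
- **Hamming and Euclidean space.** Near means distance at most $r$, and far means more than $cr$. Put $C=c$ in Hamming space and $C=c^2$ in Euclidean space. The best data-independent LSH exponent is $\rho=1/C$ (see [17]), so $\sigma=1/(C-1)$.

### 2.2 The Noise Operator

Let $\mu$ be the uniform measure on $\Omega=[M]^d$. To draw $y\sim T_a(x)$, keep each coordinate of $x$ with probability $a$ and otherwise redraw it uniformly. Set $T_af(x)=\mathbb E f(y)$, and let $\Pi_S$ be conditional expectation given the coordinates in $S$.

We use the following standard facts [16, Chapter 8]. The operator $T_a$ is self-adjoint, $T_aT_b=T_{ab}$, and $\Pi_S\Pi_V=\Pi_{S\cap V}$. If $V$ contains each coordinate independently with probability $a$, then $T_a=\mathbb E_V\Pi_V$. Finally, there is an orthogonal decomposition $f=\sum_V f^{=V}$ with $T_af=\sum_V a^{|V|}f^{=V}$.

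## 3 Our Model: Sketched Indexes

A dataset consists of $n$ *items*. Each item is a vector with a distinct identifier in $[n^3]$.

**Definition 1.** In a *sketched index* with parameters $(U,Q,B)$, a random seed, independent of the data and the query, fixes a countable family of buckets. Bucket $b$ has a write set $A_b$, a read set $R_b$, and a rule that keeps at most $B$ of the items whose vectors lie in $A_b$.

A query $q$ probes the buckets with $q\in R_b$ and outputs an identifier kept by one of them. For every dataset and query, it must succeed with probability at least $1/2$. In expectation over the seed, every vector lies in at most $U$ write sets and at most $Q$ read sets.

Each rule must be of one of two kinds.

- **Identifier-only.** The kept identifiers are determined by the seed, the set of all identifiers in the dataset, and the set of identifiers sent to the bucket.
- **Hereditary.** For a fixed seed, the rule maps each set $S$ of items to $\mathrm{keep}(S)\subseteq S$. If $u\in S'\subseteq S$ and $u\in \mathrm{keep}(S)$, then $u\in \mathrm{keep}(S')$.

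We place no limit on computation, distance evaluations, or auxiliary information in a bucket. Throughout, $1\le B\le n$. Correctness forces $U,Q\ge 1/2$.

**What the Model Covers:** The write and read sets are arbitrary, so multi-probe LSH and asymmetric filters are included.

Topkapi and Misra–Gries on identifiers, reservoir sampling, and first-come buckets are all identifier-only once the input is listed by identifier. Any placement on machines and any merge tree that ignore the vectors are allowed.

Keeping the top $B$ items under any score is hereditary. So is every sketch whose kept set is independent of the merge order and whose merges retain only items held by their inputs. Indeed, such a sketch satisfies $\mathrm{keep}(S)\subseteq \mathrm{keep}(S')\cup \mathrm{keep}(S\setminus S')$.

**What the Model Excludes:** Addresses cannot depend on the data or on earlier probes. Adaptive probes would let an index chain overflow buckets and so remove the cap. A rule cannot see vectors that were not sent to its bucket. The query cannot reconstruct an identifier that no probed bucket keeps.

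## 4 Overall Algorithm and Implementation Details

All our upper bounds use the rule "keep the $B$ smallest identifiers", which is mergeable and of both kinds. If a probed bucket receives a near point and fewer than $B$ far points, then it keeps a point that is not far. The query finds such a point by checking its candidates.

We first record two baselines. The second is the parameter choice of [14], and it needs no assumption on the data.

**Proposition 1.** *There is a sketched index with $U=1$ and $Q=O(n/B)$. Given a $(p_1,p_2)$-sensitive family, there is one with $U=Q=O((n/B)^\sigma)$.*

**Proof:** Let $x$ be near $q$. For the first index, hash the vectors pairwise independently into $\lceil10n/B\rceil$ buckets and probe them all. The bucket of $x$ receives at most $B/10$ far points in expectation, and Markov's inequality applies.

For the second, use $\lceil3p_1^{-K}\rceil$ tables with keys of length $K=\lceil\ln(10n/B)/\ln(p_1/p_2)\rceil$. With probability at least $1-e^{-3}$, the points $x$ and $q$ collide in some table. In the first such table, their bucket receives at most $n(p_2/p_1)^K\le B/10$ far points in conditional expectation. Apply Markov's inequality again. ∎

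Our improved Euclidean index combines the random grouping of the first baseline with asymmetric Gaussian filters. The filters and their tensoring come from [5, 6, 3]. The embedding is from [18], as used in [6]. Scale so that $r=1$, fix a small constant $t>0$, and put
$$\lambda=\min\Big\{0,\ \frac{C(C-3)}{3C-1}\Big\},\qquad \frac1\nu=\frac{(C-1)(C-\lambda^2)}{C}-4\lambda,$$
$$k=\lceil t^{-2}\rceil,\quad a=1+\lambda t,\quad \tau^2=\frac{4\nu\ln n}{tk},\quad \alpha=e^{-t}-t^2,\quad \beta=e^{-Ct}+t^2.$$
Let $P(s)=\Pr[Z_1\ge a\tau,\ Z_2\ge\tau]$ for standard Gaussians with correlation $s$.

**Initialization:** Draw $D=\lceil\ln^2n\rceil$ vectors $w_j\sim N(0,2tI)$, and define the unit vector
$$\phi(x)=D^{-1/2}\big(\cos\langle w_j,x\rangle,\ \sin\langle w_j,x\rangle\big)_{j\le D}.$$
Draw standard Gaussian vectors $g_{i,j}\in\mathbb R^{2D}$ for $i\le k$ and $j\le F=\lceil\ln(20k)/P(\alpha)\rceil$. Draw a pairwise independent hash $h$ from vectors to $[G]$, where $G=\lceil10n(P(\beta)/P(\alpha))^k\rceil$.

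**Pre-processing Phase:** Send $x$ to each bucket $(h(x),j_1,\dots,j_k)$ with $\langle g_{i,j_i},\phi(x)\rangle\ge a\tau$ for all $i$. Each bucket keeps one item. Machines need to share only the seed.

**Querying:** Probe each bucket $(\ell,j_1,\dots,j_k)$ with $\ell\in[G]$ and $\langle g_{i,j_i},\phi(q)\rangle\ge\tau$ for all $i$. Copies of a bucket on different machines merge by taking the smaller identifier.

## 5 Analysis: Correctness and Optimality

**Theorem 1 [Main Result].** *For every $\rho\in(0,1)$, $\kappa\ge1$ and $\varepsilon>0$, there is $p_0>0$ with the following property. Fix $p_1\in(0,p_0]$ and $p_2=p_1^{1/\rho}$. For all large $n$, every sketched index for Jaccard thresholds $(p_1,p_2)$ with $U\le n^\kappa$ has*
$$Q\ \ge\ n^{-\varepsilon}\,(n/B)^{\min\{1,\ \rho/(1-\rho)\}}.$$
*This holds even for sets of equal size from a universe of size $O(\log n)$, when exactly one data point is not far from the query.*

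**Proof:** See Appendix 1.

Proposition 1 matches this bound up to the factor $n^{\varepsilon}$.

**Comment on the Condition $\rho<1/2$:** Take $p_2=p_1^2$. MinHash with ordinary buckets answers queries in about $\sqrt n$ time. With buckets of size $n^{o(1)}$ and small enough $p_1$, every sketched index needs $n^{0.99}$ probes, even if it sends each point to $n^{100}$ buckets.

**Theorem 2 [All Thresholds].** *For all $0<p_2<p_1<1$ and $\varepsilon>0$, there are $M$ and $d=O(\log n)$ such that, for large $n$, every sketched index for records in $[M]^d$ has*
$$UQ\ \ge\ n^{-\varepsilon}\,(n/B)^{\min\{1,\,2\sigma\}}.$$

**Proof:** See Appendix 2.

Proposition 1 matches this bound too.

**Corollary for Bucket Skew:** Let $\rho\le1/3$. By Theorem 2, an index that retains the classical costs $U,Q\le n^{\rho+o(1)}$ for every alphabet size needs capacity $n^{\rho-o(1)}$. A single bucket must be able to hold essentially the whole candidate budget of a query.

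For Hamming or Euclidean space, fix a capacity $B=n^{o(1)}$. Let $e(C)$ be the infimum of the exponents $e$ such that, for large $n$ and all $d$ and $r$, some sketched index has $U,Q\le n^e$.

**Theorem 3 [Hamming and Euclidean Space].** *If $C\ge3$, then $e(C)=1/(C-1)$. If $1<C<3$, then*
$$\frac1{1+\xi(C)}\ \le\ e(C)\ \le\ 1-2\Big(\frac{C-1}{C+1}\Big)^2,\qquad 
\xi(C)=\begin{cases}\dfrac{4(C-1)^2}{(2C-1)^2},& C\le 3/2,\\[2mm] \dfrac{C-1}2,& C\ge3/2.\end{cases}$$
*The index of Section 4 attains the upper bounds with $B=1$.*

**Proof:** See Appendix 2 for the lower bounds and Appendix 3 for the upper bounds.

**The Threshold $C=3$:** We have
$$\frac1{C-1}-\Big[1-2\Big(\frac{C-1}{C+1}\Big)^2\Big]=\frac{C(C-3)^2}{(C-1)(C+1)^2}.$$
So $1/(C-1)$ is optimal if and only if $C\ge3$. Since $\xi(C)<C-1$, we also have $e(C)>1/C$ for every $C>1$.

**Small Thresholds Are Needed in Theorem 1:** For sets of equal size, Jaccard thresholds are Hamming thresholds. Theorem 3 therefore gives an exponent below $1$ for each fixed pair $p_2<p_1$. Theorem 1 says that for $\rho\ge1/2$ this saving vanishes as $p_1\to0$.

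## 6 Comparison of Exponents

| $C$ | Uncapped LSH | SLASH or linear scan | Our upper bound | Our lower bound |
|---|---|---|---|---|
| 1.25 | 0.800 | 1 | 0.975 | 0.900 |
| 1.5 | 0.667 | 1 | 0.920 | 0.800 |
| 2 | 0.500 | 1 | 0.778 | 0.667 |
| 2.5 | 0.400 | 0.667 | 0.633 | 0.571 |
| 3 | 0.333 | 0.500 | 0.500 | 0.500 |
| 4 | 0.250 | 0.333 | 0.333 | 0.333 |

## 7 Implications and Conclusion

The exponent $\rho/(1-\rho)$ is a real cost of fixed-size buckets. It is modest for near-duplicate detection, where $\rho$ is small. At low similarity with $\rho\ge 1/2$, it removes almost all the worst-case benefit of hashing. A system that must handle this regime needs something outside Definition 1, such as overflow buckets read in a second round.

We leave open the exact value of $e(C)$ for $1<C<3$. We also leave open whether sketches decoded jointly across buckets can do better.

## Appendix 1: Proof of Main Theorem

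### A1.1 The Hard Instance

Fix $p,\theta\in(0,1)$. Draw a *target* $x$ uniformly from $\Omega=[M]^d$, and a query $q\sim T_p(x)$.

The other $n-1$ points are *decoys*, drawn in clusters. A cluster has a center $z\sim T_{\sqrt\theta}(x)$, which is not a data point, and its members are independent draws from $T_{\sqrt\theta}(z)$. Given $x$, the clusters and the query are independent.

Let $J$ be the largest integer with $(J+1)2^J\le n-1$, so that $2^{-J}=O((\log n)/n)$. For each $j=0,\dots,J$, create $2^{J-j}$ clusters of size $2^j$. Fill the remaining places with clusters of size one. Draw all identifiers independently and uniformly from $[n^3]$. They are distinct with probability $1-o(1)$.

Each decoy has law $T_{p\theta}(q)$ given $q$. The expected fraction of coordinates agreeing with $q$ is therefore
$$p+\frac{1-p}M\ \text{ for the target},\qquad p\theta+\frac{1-p\theta}M\ \text{ for a decoy}.$$
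Call the parameters *valid* if, with probability $1-o(1)$, the target is near $q$ and every decoy is far. By Hoeffding's inequality, this holds when the two means lie strictly inside the near and far ranges and $d$ is a large enough multiple of $\log n$.

### A1.2 What a Bucket Can Retain

**Definition 2.** A function $f:\Omega\to[0,1]$ is *$\eta$-thin* if, for every $H\subseteq\Omega$,
$$\langle f1_H,\ T_\theta(f1_H)\rangle\le\eta\,\mathbb E[f1_H].$$

**Lemma 1.** *Take valid parameters and a sketched index with $U\le n^{O(1)}$ and $4B\le n$. There is $\eta=O(B\log^4n/n)$ such that, for every seed, each bucket $b$ has an $\eta$-thin function $f_b\le1_{A_b}$, and*
$$\mathbb E_{\rm seed}\sum_b\langle f_b,T_p1_{R_b}\rangle\ \ge\ \tfrac12-o(1).\tag{1}$$

**Proof:** Declare that a bucket keeps nothing if it receives a repeated identifier. This preserves heredity. With probability at least $1/2-o(1)$, the identifiers are distinct and some probed bucket keeps the target. We bound this probability by a sum over buckets.

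*Reduction to hereditary rules.* Consider an identifier-only bucket that receives $N$ items, including the target. Condition on the seed, all vectors, distinctness, and the two identifier sets in Definition 1. The target's identifier is then uniform among the $N$ received, so it is kept with probability at most $\min\{1,B/N\}$. Keeping the $B$ smallest identifiers attains this bound. In the sum over buckets, we may therefore assume that every rule is hereditary.

*Definition of $f$.* Fix the seed and a bucket with write set $A$. For an item $u=(i,x)$ with $x\in A$, let $s(u)$ be the probability, over the decoys, that $u$ is kept when it is the target. Put
$$\Lambda=\ln^2n,\qquad \mathcal D=\{u:s(u)\ge e^{-\Lambda}\},\qquad f(x)=\Pr_i[(i,x)\in \mathcal D].$$
Given $x$, the target is kept with probability at most $f(x)+e^{-\Lambda}1_A(x)$, independently of $q$. Summing over buckets gives (1), because $Ue^{-\Lambda}=o(1)$.

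*Thinness.* Fix $H$. Let $\mathcal D'$ consist of the items of $\mathcal D$ with vector in $H$, and put $h=T_{\sqrt\theta}(f1_H)$. Then $h(z)$ is the probability that a member of a cluster centered at $z$ lies in $\mathcal D'$. We must show $\mathbb E h^2\le\eta\,\mathbb E[f1_H]$.

When $h(z)>0$, let $\pi_z$ be the law of such a member conditioned to lie in $\mathcal D'$. Say that $z$ *evicts* $u\in\mathcal D'$ if $u$ is kept with probability at most $1/2$ when the bucket receives just $u$ and $4B-1$ independent draws from $\pi_z$.

If $u$ is itself drawn from $\pi_z$, then by symmetry it is kept with probability at most $1/4$. By Markov's inequality, $z$ evicts a set of $\pi_z$-measure at least $1/2$. Since $T_{\sqrt\theta}$ is reversible,
$$\mathbb E h^2\le2\,\mathbb E_{u=(i,x)}\Big[1_{\mathcal D'}(u)\ \mathbb E_{z\sim T_{\sqrt\theta}(x)}\big[h(z)\,1\{z\text{ evicts }u\}\big]\Big].\tag{2}$$

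Fix $u=(i,x)\in \mathcal D'$. Let $a_j$ be the probability that $z\sim T_{\sqrt\theta}(x)$ evicts $u$ and has $h(z)\ge8B2^{-j}$. A cluster of size $2^j$ with such a center has at least $8B$ members in $\mathcal D'$ in expectation. By Chebyshev's inequality, it has at least $4B$ with probability at least $1/2$.

The first $4B-1$ of these members are independent draws from $\pi_z$. With probability at least $1/2$, the rule rejects $u$ when given just $u$ and these draws. By heredity, it then rejects $u$ on the full dataset. The clusters are independent, so
$$e^{-\Lambda}\le s(u)\le(1-a_j/4)^{2^{J-j}},\qquad\text{which gives}\qquad a_j\le4\Lambda2^{j-J}.$$

Split the inner expectation in (2) according to whether $h<8B2^{-J}$, or $8B2^{-j}\le h<16B2^{-j}$ for some $1\le j\le J$. It is at most
$$8B2^{-J}+\sum_{j=1}^J16B2^{-j}a_j\le(8+64J\Lambda)B2^{-J}=O(B\log^4n/n).$$
Since $\Pr[u\in\mathcal D']=\mathbb E[f1_H]$, inequality (2) proves thinness. ∎

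**I.I.D. Data:** The theorem of [14] assumes independent samples. For identifier-only rules, Lemma 1 also holds when all decoys are independent draws from $T_\theta(x)$.

To see this, take $f=1_A\min\{1,B/(nT_\theta1_A)\}$. It bounds the target's survival probability, because $\mathbb E[1/(1+\mathrm{Bin}(n-1,v))]\le1/(nv)$. For $g=f1_H$, the inequality $2g(x)g(y)\le g(x)^2+g(y)^2$ on $A\times A$ gives
$$\langle g,T_\theta g\rangle\le\mathbb E[g^2\,T_\theta1_A]\le (B/n)\,\mathbb E g.$$
This dataset is an i.i.d. sample from a mixture of $x$ and $T_\theta(x)$, conditioned on drawing the first component once. So the i.i.d. assumption does not help Topkapi buckets avoid our bounds.

### A1.3 Connections to Global Hypercontractivity

We first show that a thin function has small density on every small restriction.

**Lemma 2.** *If $f$ is $\eta$-thin and $0<\gamma\le1$, then $g=T_{\theta^\gamma}f$ satisfies $\Pi_Sg\le2^{|S|}\eta^\gamma$ for every $S\subseteq[d]$.*

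**Proof:** Let $H$ be a subcube that fixes the coordinates in $S$, and let $v=\mathbb E[f\mid H]$. In $T_\theta=\mathbb E_V\Pi_V$, the set $V$ contains $S$ with probability $\theta^{|S|}$. Hence
$$\eta\,\mu(H)v\ \ge\ \mathbb E_V\|\Pi_V(f1_H)\|_2^2\ \ge\ \theta^{|S|}\|\Pi_S(f1_H)\|_2^2=\theta^{|S|}\mu(H)v^2.$$
So $\Pi_Sf\le\min\{1,\eta\theta^{-|S|}\}\le\eta^\gamma\theta^{-\gamma|S|}$. Now let $V$ have density $\theta^\gamma$. Then
$$\Pi_Sg=\mathbb E_V\Pi_{S\cap V}f\le\eta^\gamma(2-\theta^\gamma)^{|S|}.\qquad∎$$

The next lemma is a form of the global hypercontractive inequality of [11]. For completeness we prove it by tensorization, following the strategy of [12].

**Lemma 3.** *For every integer $m\ge4$ there is $\delta\in(0,1)$, independent of $M$ and $d$, with the following property. If $\Pi_S(g^2)\le2^{|S|}\Gamma^2$ for all $S$, then $\mathbb E|T_\delta g|^m\le\Gamma^{m-2}\,\mathbb Eg^2$.*

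**Proof:** Put $b=3^{2-m}$, and choose $\delta_0>0$ with $m^22^{m-3}\delta_0^2\le b$. In a Hilbert space, Taylor's theorem gives
$$\|v+u\|^m\le\|v\|^m+m\|v\|^{m-2}\langle v,u\rangle+m^22^{m-3}\big(\|v\|^{m-2}\|u\|^2+\|u\|^m\big).$$
For a random vector $Z$ of mean zero, it follows that
$$\mathbb E\|v+\delta_0Z\|^m\le\|v\|^m+b\|v\|^{m-2}\mathbb E\|Z\|^2+b\,\mathbb E\|Z\|^m\le\big(\mathbb E\|v+Z\|^2\big)^{m/2}+b\,\mathbb E\|Z\|^m.\tag3$$

Let $E_V$ average over the coordinates in $V$, and put $\Delta_S=\prod_{i\in S}(I-E_{\{i\}})$. We claim that every Hilbert-valued $h$ satisfies
$$\mathbb E\|T_{\delta_0}h\|^m\le\sum_Sb^{|S|}\,\mathbb E\big[(\Pi_S\|\Delta_Sh\|^2)^{m/2}\big].\tag4$$
Use induction on $d$, applying (3) in the last coordinate. For the first resulting term, apply the induction hypothesis to $h$, viewed as a function of $d-1$ coordinates with values in $L^2$ of the last one. This gives the terms with $d\notin S$. For the second, apply the hypothesis to $\Delta_{\{d\}}h$ with the last coordinate fixed. This gives the terms with $d\in S$.

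Take $h=T_{1/2}g$. By Jensen's inequality, $\Pi_S(h^2)\le2^{|S|}\Gamma^2$. We have $\Delta_S=\sum_{V\subseteq S}(-1)^{|V|}E_V$ and $\Pi_S[(E_Vh)^2]\le\Pi_{S\setminus V}(h^2)$. Minkowski's inequality therefore gives
$$\big(\Pi_S[(\Delta_Sh)^2]\big)^{1/2}\le(1+\sqrt2)^{|S|}\Gamma\le3^{|S|}\Gamma.$$
Since $\Delta_Sh=\sum_{V\supseteq S}h^{=V}$, the right side of (4) is at most
$$\Gamma^{m-2}\sum_S\|\Delta_Sh\|_2^2=\Gamma^{m-2}\sum_V2^{|V|}4^{-|V|}\|g^{=V}\|_2^2\le\Gamma^{m-2}\,\mathbb Eg^2.$$
Take $\delta=\delta_0/2$. ∎

Applied once to a function with $\Pi_Sg\le2^{|S|}\zeta$, Lemma 3 reaches only the level $\sqrt\zeta$. That would lose half of the exponent. We recover it by alternating noise with truncation.

**Lemma 4.** *For all $\varepsilon\in(0,1)$ and $k\ge1$, there are $\delta_*>0$ and an integer $t$, independent of $M$ and $d$, with the following property. Suppose $g:\Omega\to[0,1]$ and $\zeta\in(0,1)$ satisfy $\Pi_Sg\le2^{|S|}\zeta$ for all $S$. Then for all $a\le\delta_*$ and $R\subseteq\Omega$,*
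$$\langle T_ag,1_R\rangle\le\zeta^{1-\varepsilon}\mu(R)+t\,\zeta^k\,\mathbb Eg.$$

**Proof:** Choose $m$ with $\varepsilon(m-2)/4\ge k+1$, and take $\delta$ from Lemma 3. Choose $t$ with $2^{-t}\le\varepsilon/2$. Define
$$\ell_i=\zeta^{(1-\varepsilon/2)(1-2^{-i})},\qquad g_0=g,\qquad g_{i+1}=\min\{T_\delta g_i,\ \ell_{i+1}\}.$$
Then $\ell_0=1$, $\ \ell_{i+1}=\zeta^{-\varepsilon/4}\sqrt{\zeta\ell_i}\ge\zeta$, and $\ell_t\le\zeta^{1-\varepsilon}$.

Noise and truncation preserve the bounds $\Pi_Sg_i\le2^{|S|}\zeta$, and neither increases the mean. As $g_i\le\ell_i$, Lemma 3 applies to $g_i$ with $\Gamma^2=\zeta\ell_i$. The mass removed in one step is thus
$$\mathbb E(T_\delta g_i-\ell_{i+1})_+\le\frac{\mathbb E(T_\delta g_i)^m}{\ell_{i+1}^{m-1}}\le\frac{\zeta^{\varepsilon(m-2)/4}}{\ell_{i+1}}\,\mathbb Eg_i^2\le\zeta^k\,\mathbb Eg.$$
Hence $T_{\delta^t}g$ is the sum of $g_t\le\zeta^{1-\varepsilon}$ and a nonnegative function of mean at most $t\zeta^k\mathbb Eg$. Further noise preserves such a decomposition. Take $\delta_*=\delta^t$. ∎

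### A1.4 Completing the Proof

Assume $\varepsilon<1$. If $B>n^{1-\varepsilon/2}$, the claim follows from $Q\ge1/2$. Otherwise the value $\eta$ in Lemma 1 is at most $n^{-\varepsilon/3}$ for large $n$.

Represent $x\in[M]^d$ by the set $\{(i,x_i):i\le d\}$. Agreement fraction $v$ becomes Jaccard similarity $v/(2-v)$, which lies between $v/2$ and $v$. Choose
$$p=4p_1,\qquad\theta=\frac{p_2}{16p_1}=\frac{p_1^{1/\sigma}}{16},\qquad M=\lceil4/p_2\rceil.$$
The mean agreement is at least $4p_1$ for the target and at most $p_2/2$ for a decoy. The parameters are therefore valid.

Put $s=\min\{1,\sigma\}$ and $\gamma=(1-\varepsilon/3)s$. Take $\delta_*$ and $t$ from Lemma 4, with accuracy $\varepsilon/3$ and $k=3(\kappa+1)/(\gamma\varepsilon)$. These constants do not depend on $p_1$. We have $p/\theta^\gamma\le64p_1^{\varepsilon/3}$, which is at most $\delta_*$ once $p_0$ is small enough.

Write $T_pf_b=T_{p/\theta^\gamma}T_{\theta^\gamma}f_b$. Lemmas 2 and 4, with $\zeta=\eta^\gamma$, give
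$$\langle f_b,T_p1_{R_b}\rangle\le\eta^{s(1-\varepsilon/3)^2}\mu(R_b)+t\,n^{-\kappa-1}\mu(A_b).$$
By Definition 1, $\mathbb E\sum_b\mu(A_b)\le U$ and $\mathbb E\sum_b\mu(R_b)\le Q$. So (1) yields
$$\tfrac12-o(1)\le\eta^{s(1-\varepsilon/3)^2}Q+t/n.$$
Substituting $\eta=O(B\log^4n/n)$ gives $Q\ge n^{-\varepsilon}(n/B)^s$ for large $n$. ∎

## Appendix 2: The Remaining Lower Bounds

### A2.1 Proof of Theorem 2

If $U>n$ or $4B>n$, the claim follows from $U,Q\ge1/2$. Otherwise Lemma 1 applies. Put $w=\min\{1,\,2\log p/\log\theta\}$, so that $p^2\le\theta^w$. As in [17], apply Hölder's inequality to the spectrum. For an $\eta$-thin $f$,
$$\|T_pf\|_2^2\le\sum_V\theta^{w|V|}\|f^{=V}\|_2^2\le\langle f,T_\theta f\rangle^w\,\|f\|_2^{2(1-w)}\le\eta^w\,\mathbb Ef.$$
Thus $\langle f_b,T_p1_{R_b}\rangle\le\eta^{w/2}\sqrt{\mu(A_b)\mu(R_b)}$. By (1) and Cauchy–Schwarz,
$$UQ\ge\big(\tfrac14-o(1)\big)\,\eta^{-w}.\tag5$$
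Choose $p$ slightly above $p_1$, then $p\theta$ slightly below $p_2$, and then $M$ large. These parameters are valid, and $\log p/\log\theta$ is arbitrarily close to $\sigma$. ∎

### A2.2 The Lower Bounds in Theorem 3

Hamming distance on $\{0,1\}^d$ is squared Euclidean distance, so it suffices to treat Hamming space. Take $M=2$, any $C'>C$, any $\theta\in(0,1)$, and
$$p=\frac{C'-1}{C'-\theta}.$$
The expected distances from $q$ are $d(1-p)/2$ for the target and $d(1-p\theta)/2$ for a decoy. Their ratio is $C'$. The parameters are therefore valid when $r/d$ is slightly above $(1-p)/2$.

**The Case $C\ge3$:** As $\theta\to1$, we have $\log p/\log\theta\to1/(C'-1)$. So (5) gives $e(C)\ge1/(C'-1)$. Let $C'\to C$.

For $C<3$ we use a strong data processing inequality in the style of Ahlswede and Gács [1]. Suppose $p<\sqrt\theta$. Generate $q$ in two steps, $z\sim T_{\sqrt\theta}(x)$ and $q\sim T_{p/\sqrt\theta}(z)$, and put
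$$\xi=\frac{p^2(1-\theta)}{\theta(1-p^2)}=\frac{(C'-1)^2}{\theta(2C'-1-\theta)}.$$

**Lemma 5.** *Fix $x$, and suppose $\Pr[q\in R\mid x]\ge\beta>0$. The law of $z$ given $x$ and $q\in R$ has relative entropy at most $\xi\ln(1/\beta)$ from the law of $z$ given $x$.*

**Proof:** Given $x$, the pairs $(q_i,z_i)$ are independent. So $z$ is obtained from $q$ through independent binary channels, and conditioning on $q\in R$ does not change these channels. Put $\omega=\sqrt\theta$ and $v=p/\omega$. By Bayes' rule,
$$a:=\Pr[z_i=x_i\mid q_i=x_i]=\frac{(1+\omega)(1+v)}{2(1+p)},\qquad b:=\Pr[z_i=x_i\mid q_i\ne x_i]=\frac{(1+\omega)(1-v)}{2(1-p)}.$$
Substitution gives $\big(\sqrt{a(1-b)}-\sqrt{b(1-a)}\big)^2=\xi$.

An input probability $u$ produces the output probability $y=ua+(1-u)b$. By Cauchy–Schwarz,
$$y(1-y)\ge u(1-u)\big(\sqrt{a(1-b)}+\sqrt{b(1-a)}\big)^2,\qquad\text{so}\qquad\frac{(a-b)^2}{y(1-y)}\le\frac{\xi}{u(1-u)}.$$
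Let $u_0$ and $y_0$ be the probabilities without conditioning on $R$. The last inequality says that $\xi\,\mathrm{KL}(u\|u_0)-\mathrm{KL}(y\|y_0)$ is convex in $u$. This function and its derivative vanish at $u_0$, so it is nonnegative.

Now condition on $q\in R$, and measure all divergences from the unconditioned product laws. Given $q_{<i}$, the variable $z_i$ is independent of $z_{<i}$. The chain rule and convexity give
$$\mathrm{KL}(z)=\sum_i\mathbb E\,\mathrm{KL}(z_i\mid z_{<i})\le\sum_i\mathbb E\,\mathrm{KL}(z_i\mid q_{<i})\le\xi\sum_i\mathbb E\,\mathrm{KL}(q_i\mid q_{<i})=\xi\,\mathrm{KL}(q).$$
Finally, $\mathrm{KL}(q)\le\ln(1/\beta)$. ∎

**The Case $C<3$:** Take an index with $U=Q=n^e$. Fix $\varepsilon\in(0,1)$, and put
$$\beta=\frac1{16U},\qquad t=\lceil\log_2(16U)\rceil,\qquad W=(2\beta^{-\xi})^{1+\varepsilon}.$$

Let $f$ be $\eta$-thin. By Markov's inequality, at least half of its mass lies where $T_\theta f\le2\eta$. Remove that part. The remainder is still thin, so we may repeat. After $t$ rounds, we have written $f$ as a remainder of mean at most $2^{-t}\mathbb Ef$ plus $t$ layers. Each layer $g$ satisfies $T_\theta g\le2\eta$ on its support.

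Fix a layer $g$ and put $h=T_{\sqrt\theta}g$. Call $z$ *heavy* if $h(z)>2\eta W$, and *light* otherwise. For $x$ in the support of $g$, we have $\mathbb E[h(z)\mid x]\le2\eta$, so $\Pr[z\text{ heavy}\mid x]\le1/W$.

If $\Pr[q\in R\mid x]\ge\beta$, then Lemma 5 and data processing give
$$\Pr[z\text{ heavy}\mid x,\ q\in R]\,\ln W-\ln2\le\xi\ln(1/\beta).$$
This conditional probability is thus at most $1/(1+\varepsilon)$. So for every $x$ in the support of $g$,
$$\Pr[q\in R\mid x]\le\beta+\frac2\varepsilon\Pr[q\in R,\ z\text{ light}\mid x].$$
Since $x$ and $q$ are independent given $z$,
$$\mathbb E\big[g(x)1\{z\text{ light}\}1_R(q)\big]=\mathbb E\big[h(z)1\{z\text{ light}\}1_R(q)\big]\le2\eta W\mu(R).$$
Adding the layers and the remainder gives
$$\langle f,T_p1_R\rangle\le(\beta+2^{-t})\,\mathbb Ef+\frac{4t}\varepsilon\,\eta W\mu(R).$$
By (1), $\frac12-o(1)\le\frac18+\frac{4t}\varepsilon\eta WQ$. As $\eta=n^{-1+o(1)}$ and $\varepsilon$ is arbitrary, $e\ge1/(1+\xi)$.

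It remains to choose $\theta$.

- If $C<3/2$, take $C'<3/2$ and $\theta=C'-1/2$. Then $p=2\theta-1<\sqrt\theta$ and $\xi=4(C'-1)^2/(2C'-1)^2$.
- If $3/2\le C<3$, take $C'<3$ and let $\theta\to1$. Then $\log p/\log\theta\to1/(C'-1)>1/2$, so eventually $p<\sqrt\theta$. Also $\xi\to(C'-1)/2$.

Letting $C'\to C$ completes the proof. ∎

## Appendix 3: Analysis of the Algorithm

We analyze the Euclidean index of Section 4. The Hamming result follows by viewing $\{0,1\}^d$ as a subset of $\mathbb R^d$.

We use two standard Gaussian facts. First, $P(s)$ is nondecreasing in $s$ (Slepian's inequality). Second, for fixed $0<s<\min\{a,1/a\}$ and $\tau\to\infty$,
$$P(s)=e^{-(1+o(1))\tau^2I(s)/2},\qquad I(s)=1+\frac{(a-s)^2}{1-s^2}=a^2+\frac{(1-as)^2}{1-s^2}.$$

**Correctness:** Let $x$ be near $q$. For each $y$, the inner product $\langle\phi(y),\phi(q)\rangle$ is an average of $D$ independent variables in $[-1,1]$ with mean $e^{-t\|y-q\|^2}$. By Hoeffding's inequality, with probability $1-o(1)$ it is at least $\alpha$ for $y=x$ and at most $\beta$ for every far data point. Fix such a $\phi$.

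By the choice of $F$, with probability at least $0.95$, every block $i\le k$ contains a filter that both $x$ and $q$ pass. Take the first such filter in each block. Together with $h(x)$, these filters name a probed bucket that receives $x$.

Conditioned on their indices, the chosen filters are independent, and a far point passes each with probability at most $P(\beta)/P(\alpha)$. A far point shares the value $h(x)$ with probability $1/G$. The expected number of far points in the bucket is therefore at most $1/10$. The index succeeds with probability at least $0.85-o(1)$.

**Cost:** We have $-1<\lambda\le0$, because $1+\lambda=(C^2-1)/(3C-1)$ when $C<3$. For small $t$, the tail formula thus applies at $\alpha$ and $\beta$. Up to errors $O(t^2)$,
$$I(\alpha)-a^2=\frac t2(1-\lambda)^2,\qquad I(\alpha)-1=\frac t2(1+\lambda)^2,\qquad I(\beta)-1=\frac t2\cdot\frac{(C+\lambda)^2}C.$$
In particular, $I(\beta)-I(\alpha)=\frac t2(C-1)(C-\lambda^2)/C+O(t^2)$.

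The blocks are independent, so $U=(F\Pr[Z_1\ge a\tau])^k$ and $Q=G\,(F\Pr[Z_2\ge\tau])^k$. Up to errors $O(t)+o(1)$,
$$\log_nU=\nu(1-\lambda)^2,\qquad\log_nG=1-\nu\,\frac{(C-1)(C-\lambda^2)}C=-4\lambda\nu,$$
$$\log_nQ=\nu(1+\lambda)^2-4\lambda\nu=\nu(1-\lambda)^2.$$

For $C\ge3$ we have $\lambda=0$, and the common exponent is $1/(C-1)$. For $C<3$, substitution gives
$$1-\lambda=\frac{6C-C^2-1}{3C-1},\qquad\frac1\nu=\frac{(6C-C^2-1)(C+1)^2}{(3C-1)^2},$$
and hence
$$\nu(1-\lambda)^2=\frac{6C-C^2-1}{(C+1)^2}=1-2\Big(\frac{C-1}{C+1}\Big)^2.$$

Finally, $F=n^{O(t)}$. Listing the addresses of a point therefore takes $O(d\log^2n)+n^{O(t)}$ arithmetic operations and at most one evaluation of $h$, plus constant time per address. Letting $t\to0$ proves the upper bounds in Theorem 3. ∎
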